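\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of Scale-Invariant Martingale and Regret Bounds\\ for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Qian, Rakhlin, and Zhivotovskiy (COLT 2026) determined when self-normalized martingales, and the regret of online linear regression, can be bounded without reference to the scale of the covariates. Over $T$ rounds, both are $O(\log T)$ in dimension one, both can be linear in higher dimensions, and both are sublinear when the covariates are smooth.

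We give short, self-contained proofs of all five theorems that make up this characterization, at full strength. In dimension one, logarithmic regret follows by averaging over the round in which a standard forecaster is started. The lower bound is a geometric series, and it holds on every sample path. For smooth covariates, we expand the product $\prod_t(1+h_t)$ over the leverage scores $h_t$ and integrate term by term. This one calculation replaces a coupling, a family of thresholds, and a tail bound for longest subsequences, and it yields both the regret bound and the concentration inequality.
\end{abstract}

\section{Introduction}

This is a revival of a recent play, staged with a smaller cast. The two leads and the plot belong to \citet{cqrz}. We reintroduce the leads first, and then explain which supporting roles can be cut.

\paragraph{Act I: Self-normalization without a scale.}
Take predictable vectors $X_t\in\R^d$ and sub-Gaussian martingale differences $Y_t$, and form
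\[
S_T=\sum_{t=1}^T Y_tX_t,\qquad V_T=\sum_{t=1}^T X_tX_t^\top,\qquad R_T=S_T^\top V_T^\dagger S_T .
\]
The value of $R_T$ does not depend on the units in which the $X_t$ are measured. The method of mixtures \citep{pls,aps}, however, replaces $V_T$ by $V_T+\Gamma$ for a fixed $\Gamma\succ0$ and pays $\log\det(I+\Gamma^{-1}V_T)$, so one has to guess the units in advance. We would like a bound on $R_T$ itself that requires no such guess.

\paragraph{Act II: Regret without a scale.}
The usual guarantee for the Vovk--Azoury--Warmuth (VAW) forecaster \citep{vovk,aw} has a similar defect: it involves the norms of the covariates and of the comparator. \citet{gghs} asked for a \emph{doubly-uniform} bound, one that involves neither. The two questions are linked because $R_T$ is the amount by which the best linear predictor beats the zero predictor; see \citet{rs} for the general correspondence between regret and martingale inequalities.

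\paragraph{Act III: The known answers and their proofs.}
\citet{cqrz} settle both questions. Their Theorems~4 and~5 give $O(\log T)$ bounds for $d=1$, and their Theorem~7 gives a linear lower bound for $d\ge2$.\footnote{We use the numbering of the arXiv version.} Their Theorems~8 and~10 give bounds of order $\sqrt{dCT\log(2T/\delta)}+\log(2/\delta)$, with probability $1-\delta$, when the covariates have conditional densities at most $C$ with respect to a fixed probability measure.

The last two theorems have the longest proof. It bounds the sum of the leverage scores $h_t=X_t^\top V_t^\dagger X_t$ through the longest subsequence whose scores are all at least a threshold. The covariates are embedded in a longer i.i.d.\ sequence by the coupling of \citet{hrs}, a backward Markov chain gives a tail bound for the length of that subsequence, and a union bound over dyadic thresholds assembles the result.

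The closest later work is by \citet{cy}. They remove the logarithm from the VAW bound, obtaining $O(\sqrt{dCT})$ by an argument that they describe as avoiding the coupling step. They also prove a regret lower bound of order $\min\{T,\sqrt{d(C-1)T}\}$ for $d\ge2$. We therefore claim neither the improved rate nor the idea of doing without the coupling.\footnote{We know their upper-bound argument only from its description in their main text, and it may overlap with Lemma~\ref{lem:product}. Our step-by-step comparisons are with \citet{cqrz}.} For the one-dimensional regret bound and the adversarial lower bound, they cite \citet{cqrz}.

\paragraph{Finale.}
We reprove all five theorems, using nothing beyond linear algebra, a Gaussian integral, and the inequalities of Jensen, Markov, and Ville.
\begin{itemize}
\item For $d=1$, the original algorithm divides time into epochs by scale, tunes a ridge parameter in each epoch, and hedges each epoch against zero with a very unbalanced prior. We instead run exponential weights over the $T$ possible starting times of unregularized VAW. For the moment bound the change is smaller: we keep the original induction and replace its case analysis by convexity, while allowing all sub-Gaussian noise.

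\item For $d\ge2$, we keep the original idea of choosing each covariate orthogonal to a current estimate. We then exhibit a comparator that nearly fits every outcome, so no matrix has to be regularized, inverted, or updated.

\item For smooth covariates, both theorems follow from the inequality
\[
\E\prod_{t=1}^T(1+h_t)\le e^{2\sqrt{dCT}}.
\]
Its proof keeps two observations used by \citet{cqrz}: leverage scores increase on passing to a subsequence, and averaging over the last vector produces a trace. It needs no thresholds, longest subsequences, coupling, or backward chain.
\end{itemize}
The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

Given $x_1,\dots,x_T\in\R^d$ and $y_1,\dots,y_T\in\R$, set $S_t=\sum_{i\le t}y_ix_i$ and $V_t=\sum_{i\le t}x_ix_i^\top$. With $\dagger$ denoting the pseudoinverse, define
\[
R_t=S_t^\top V_t^\dagger S_t,\qquad
Q_t=S_{t-1}^\top V_t^\dagger S_{t-1},\qquad
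p_t=x_t^\top V_t^\dagger S_{t-1},\qquad
h_t=x_t^\top V_t^\dagger x_t,
\]
so that $R_0=0$. The vectors $x_t$, $S_{t-1}$, and $S_t$ lie in the range of $V_t$. For $V\succeq0$ and $v\in\operatorname{range}(V)$, completing the square gives
\begin{equation}\label{eq:var}
v^\top V^\dagger v=\max_{\theta\in\R^d}\bigl\{2\ip{\theta}{v}-\theta^\top V\theta\bigr\}.
\end{equation}
The right side is nonincreasing in $V$. Hence \emph{deleting some of $x_1,\dots,x_{t-1}$ cannot decrease $h_t$}. Deleting all of them shows that $0\le h_t\le1$.

\subsection{The prediction game and the VAW forecaster}

In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. By \eqref{eq:var},
\begin{equation}\label{eq:ls}
R_T=\sum_{t=1}^Ty_t^2-\min_{\theta\in\R^d}\sum_{t=1}^T(\ip{\theta}{x_t}-y_t)^2,
\end{equation}
so the regret against all linear predictors is
\begin{equation}\label{eq:reg}
\Reg(T):=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\R^d}\sum_{t=1}^T(\ip{\theta}{x_t}-y_t)^2
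=R_T+\sum_{t=1}^T(\hat y_t^2-2\hat y_ty_t).
\end{equation}
The unregularized VAW forecaster predicts $\ip{\theta}{x_t}$, where $\theta$ minimizes $\ip{\theta}{x_t}^2+\sum_{i<t}(\ip{\theta}{x_i}-y_i)^2$. The minimizers form the set $V_t^\dagger S_{t-1}+\ker V_t$, so the prediction is always $p_t$. The next lemma is the standard analysis of this forecaster.

\begin{lemma}\label{lem:step}
For every $t$, we have $R_t=Q_t+2p_ty_t+h_ty_t^2$ and $Q_t+p_t^2\le R_{t-1}$. Consequently, VAW satisfies $\Reg(T)\le\sum_{t=1}^Th_ty_t^2$.
\end{lemma}

\subsection{Sub-Gaussian outcomes}

Call a random sequence $(X_t,Y_t)_{t\le T}$ \emph{$\sigma$-sub-Gaussian} if, for some filtration $(\cF_t)$, each $X_t$ is $\cF_{t-1}$-measurable, each $Y_t$ is $\cF_t$-measurable, and
\[
\E\bigl[e^{\alpha Y_t}\mid\cF_{t-1}\bigr]\le e^{\alpha^2\sigma^2/2}\qquad\text{for all }\alpha\in\R.
\]
Then $Q_t$, $p_t$, and $h_t$ are $\cF_{t-1}$-measurable. Dividing the $Y_t$ by $\sigma$ divides $R_t$ by $\sigma^2$, so we take $\sigma=1$ in all proofs. A \emph{dyadic martingale} is the $1$-sub-Gaussian example in which the $Y_t$ are independent uniform signs and $X_t$ is a function of $Y_1,\dots,Y_{t-1}$.

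\begin{lemma}\label{lem:mgf}
For a $1$-sub-Gaussian sequence,
\[
\E\bigl[e^{R_t/4}\mid\cF_{t-1}\bigr]\le\sqrt{\frac{2}{2-h_t}}\,\exp\left(\frac14\Bigl(Q_t+\frac{p_t^2}{2-h_t}\Bigr)\right).
\]
\end{lemma}

The proof linearizes a square with an auxiliary Gaussian variable, a standard device for quadratic forms \citep[see, e.g.,][]{hkz}.

\section{Martingales and regret for arbitrary covariates}\label{sec:adv}

\subsection{Dimension one: logarithmic upper bounds}

\begin{theorem}\label{thm:1d-mgf}
Let $d=1$. Every $\sigma$-sub-Gaussian sequence satisfies $\E e^{R_T/(4\sigma^2)}\le1+(\sqrt e-1)T$. Every dyadic martingale satisfies
\[
\E e^{cR_T}\le T^{4c}e^c\quad\text{for all }c\in(0,1/4],
\qquad\text{and}\qquad \E R_T\le4\log T+1.
\]
\end{theorem}

Since $T^{4c}e^c\le Te^{c/(1-2c)}$, this contains \citet[Theorem~4]{cqrz}.

For regret, the difficulty is that the early covariates may be far smaller than the later ones. The best comparator predicts almost zero on such rounds, so we could afford to skip them if we knew when to start. We try every starting time, in the spirit of the restarted experts of \citet{hs}, and combine the predictions by the weighted average of \citet{kw}.

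\paragraph{Algorithm (outcomes in $[-1,1]$).}
For $s=1,\dots,T$, expert $s$ runs VAW on the data $(x_t\mathbf 1\{t\ge s\},y_t)_{t\le T}$ and clips its predictions to $[-1,1]$. Call these predictions $f_{s,t}$, and let $L_{s,t}=\sum_{i\le t}(f_{s,i}-y_i)^2$. The learner predicts
\begin{equation}\label{eq:alg}
\hat y_t=\frac{\sum_{s=1}^Te^{-L_{s,t-1}/8}f_{s,t}}{\sum_{s=1}^Te^{-L_{s,t-1}/8}}.
\end{equation}
For outcomes in $[-m,m]$, run this rule on $y_t/m$ and multiply its predictions by $m$.

\begin{theorem}\label{thm:1d-reg}
Let $d=1$. On every sequence with $|y_t|\le m$, this algorithm satisfies
\[
\Reg(T)\le m^2(11\log T+3).
\]
\end{theorem}

This gives \citet[Theorem~5]{cqrz} with explicit constants. As there, the learner knows $T$ and $m$ and nothing about the covariates. The order $\log T$ is known to be optimal \citep{vovk,gghs}.

\subsection{Higher dimensions: a lower bound on every path}

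\begin{theorem}\label{thm:lower}
Let $d\ge2$, $T\ge1$, and $\gamma\in(0,1)$. There is a dyadic martingale with $\|X_t\|\le1$ such that $R_T\ge(1-\gamma^2)T$ for every realization of the signs. On these data, every learner has
\[
\E\Reg(T)\ge\E R_T\ge(1-\gamma^2)T.
\]
\end{theorem}

Theorem~7 of \citet{cqrz} is this statement in expectation. Our comparator is built by the projection step of \citet{kaczmarz}, which fits the newest outcome exactly. The covariates grow geometrically, so later steps barely disturb earlier fits.

\section{Regret for smooth covariates}\label{sec:smooth}

We use the same assumption as \citet{cqrz}, writing $C$ for their $C_{\mathsf{cov}}$.

\begin{assumption}[Smoothness]\label{as:smooth}
There are a probability measure $\mu$ on $\R^d$ and a constant $C\ge1$ such that, for each $t$, the law of $X_t$ given $X_1,\dots,X_{t-1}$ has density at most $C$ with respect to $\mu$.
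\end{assumption}

Only past covariates appear in the conditioning. This suffices because the next lemma concerns the covariates alone.

\begin{lemma}\label{lem:product}
Let $D_t=\prod_{i\le t}(1+h_i)$. Under Assumption~\ref{as:smooth},
\[
\E D_T\le\sum_{k=0}^T\binom Tk\frac{(dC)^k}{k!}\le e^{2\sqrt{dCT}}.
\]
\end{lemma}

The middle expression summarizes the proof. The expansion of $D_T$ has $\binom Tk$ terms of degree $k$. Making the $k$ covariates of a term i.i.d.\ costs a factor $C^k$, and averaging over their order gives $d^k/k!$. For $d=C=1$, the sum is the expected number of increasing subsequences of a random permutation \citep{lp}. Averaging a leverage score into a trace is also familiar from row sampling \citep{clmmps}.

\begin{theorem}\label{thm:vaw}
Under Assumption~\ref{as:smooth}, let the outcomes in $[-1,1]$ be chosen in any way. For every $\delta\in(0,1)$, with probability at least $1-\delta$, unregularized VAW satisfies
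\[
\Reg(T)\le3\sqrt{dCT}+\tfrac32\log(1/\delta).
\]
\end{theorem}

This implies \citet[Theorem~8]{cqrz}, where the first term has an additional factor $\sqrt{\log(T/\delta)}$.\footnote{That factor is at least $\sqrt{\log2}$ unless $T=1$ and $\delta>1/2$. In this corner it must be read as $\sqrt{\log(2T/\delta)}$, since $x_1\ne0$ and $y_1=1$ give regret $1$.}

\section{High-probability bounds for self-normalized martingales}\label{sec:hp}

The product $D_t$ also takes the place of the determinant in the method of mixtures: Lemmas~\ref{lem:step} and~\ref{lem:mgf} show that $e^{R_t/(4\sigma^2)}/\sqrt{D_t}$ is a supermartingale, whether or not the covariates are smooth. Under smoothness, Lemma~\ref{lem:product} controls its denominator.

\begin{theorem}\label{thm:sn}
Consider a $\sigma$-sub-Gaussian sequence whose covariates satisfy Assumption~\ref{as:smooth}. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
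\[
\max_{t\le T}\,S_t^\top V_t^\dagger S_t\le\sigma^2\Bigl(4\sqrt{dCT}+6\log(2/\delta)\Bigr).
\]
\end{theorem}

This implies \citet[Theorem~10]{cqrz}, which treats $t=T$ and has an additional factor $\sqrt{\log(2T/\delta)}$ in the first term.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{aps}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Azoury and Warmuth(2001)]{aw}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Chen et~al.(2026)]{cqrz}
F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. In \emph{Conference on Learning Theory}, PMLR 336:1312--1340, 2026. arXiv:2605.01628.

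\bibitem[Chen and Yu(2026)]{cy}
X.~Chen and Y.~Yu. Agnostic smoothed online regression with adversarial responses. arXiv:2609.32478, 2026.

\bibitem[Cohen et~al.(2015)]{clmmps}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Innovations in Theoretical Computer Science}, 2015.

\bibitem[de~la Pe\~na et~al.(2009)]{pls}
V.~H. de~la Pe\~na, T.~L. Lai, and Q.-M. Shao. \emph{Self-Normalized Processes: Limit Theory and Statistical Applications}. Springer, 2009.

\bibitem[Gaillard et~al.(2019)]{gghs}
P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. In \emph{Algorithmic Learning Theory}, 2019.

\bibitem[Haghtalab et~al.(2024)]{hrs}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{Journal of the ACM}, 71, 2024.

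\bibitem[Hazan and Seshadhri(2009)]{hs}
E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. In \emph{International Conference on Machine Learning}, 2009.

\bibitem[Hsu et~al.(2012)]{hkz}
D.~Hsu, S.~M. Kakade, and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.

\bibitem[Kaczmarz(1937)]{kaczmarz}
S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bulletin International de l'Acad\'emie Polonaise des Sciences et des Lettres A}, 35, 1937.

\bibitem[Kivinen and Warmuth(1999)]{kw}
J.~Kivinen and M.~K. Warmuth. Averaging expert predictions. In \emph{European Conference on Computational Learning Theory}, 1999.

\bibitem[Lifschitz and Pittel(1981)]{lp}
V.~Lifschitz and B.~Pittel. The number of increasing subsequences of the random permutation. \emph{Journal of Combinatorial Theory, Series A}, 31, 1981.

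\bibitem[Rakhlin and Sridharan(2017)]{rs}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{Conference on Learning Theory}, 2017.

\bibitem[Vovk(2001)]{vovk}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:step}}

The identity is the expansion of $R_t$ with $S_t=S_{t-1}+y_tx_t$. For the inequality, test \eqref{eq:var} at $\theta=V_t^\dagger S_{t-1}$ and use $V_{t-1}=V_t-x_tx_t^\top$:
\[
R_{t-1}\ge2\ip{\theta}{S_{t-1}}-\theta^\top V_t\theta+\ip{\theta}{x_t}^2=2Q_t-Q_t+p_t^2.
\]
Together these give $R_t-R_{t-1}+p_t^2-2p_ty_t\le h_ty_t^2$. Sum over $t$ and apply \eqref{eq:reg}. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}

Work conditionally on $\cF_{t-1}$. Put $a=p_t/2$ and $b=\sqrt{h_t/2}<1$, and let $g$ be an independent standard Gaussian. By Lemma~\ref{lem:step}, Tonelli's theorem, and the sub-Gaussian condition,
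\[
\E e^{(R_t-Q_t)/4}=\E e^{aY_t+b^2Y_t^2/2}=\E e^{(a+bg)Y_t}\le\E e^{(a+bg)^2/2}
=\frac1{\sqrt{1-b^2}}\exp\Bigl(\frac{a^2}{2(1-b^2)}\Bigr).
\]
Substituting the values of $a$ and $b$ gives the claim. \qed

\section{Proofs from Section~\ref{sec:adv}}

\subsection{Proof of Theorem~\ref{thm:1d-mgf}}

In dimension one, $Q_t=(1-h_t)R_{t-1}$ and $p_t^2=h_tQ_t$; if $V_{t-1}=0$, both identities read $0=0$. Put $\lambda=h_t/(2-h_t)\in[0,1]$. Then $2/(2-h_t)=1+\lambda\le e^\lambda$ and $Q_t+p_t^2/(2-h_t)=(1-\lambda)R_{t-1}$. Lemma~\ref{lem:mgf}, convexity, and $R_{t-1}\ge0$ give
\[
\E\bigl[e^{R_t/4}\mid\cF_{t-1}\bigr]\le e^{\lambda/2+(1-\lambda)R_{t-1}/4}
\le\lambda\sqrt e+(1-\lambda)e^{R_{t-1}/4}\le e^{R_{t-1}/4}+\sqrt e-1.
\]
Iterating from $R_0=0$ proves the first claim. For a dyadic martingale, iterate from $R_1\le1$ instead to get $\E e^{R_T/4}\le e^{1/4}+(T-1)(\sqrt e-1)\le Te^{1/4}$. Jensen's inequality for the concave functions $u^{4c}$ and $\log u$ gives the other two claims. \qed

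\subsection{Proof of Theorem~\ref{thm:1d-reg}}

By scaling, take $m=1$. If $V_T=0$, all predictions are zero and so is the regret. Otherwise let $\theta=S_T/V_T$ be the best comparator, and let $s$ be the first round with $x_s^2\ge V_T/T^3$. Such a round exists because $\max_tx_t^2\ge V_T/T$.

\paragraph{Step 1: Expert $s$ is nearly as good as $\theta$.}
Write $U_t=\sum_{i=s}^tx_i^2$. The leverage scores of the covariates given to expert $s$ sum to
\[
1+\sum_{t>s}\Bigl(1-\frac{U_{t-1}}{U_t}\Bigr)\le1+\log\frac{U_T}{U_s}\le1+3\log T.
\]
By \eqref{eq:ls}, $\theta^2V_T=R_T\le T$. So for $t<s$ we have $|\theta x_t|\le1/T$, and hence $y_t^2\le(\theta x_t-y_t)^2+2/T$. Since clipping cannot increase the loss, Lemma~\ref{lem:step} gives
\[
L_{s,T}\le\sum_{t<s}y_t^2+\sum_{t\ge s}(\theta x_t-y_t)^2+1+3\log T
\le\sum_{t=1}^T(\theta x_t-y_t)^2+3+3\log T.
\]

\paragraph{Step 2: The learner is nearly as good as expert $s$.}
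Let $W_t=\sum_{j=1}^Te^{-L_{j,t}/8}$. The function $u\mapsto e^{-u^2/8}$ is concave on $[-2,2]$, so \eqref{eq:alg} and Jensen's inequality give $W_t\le W_{t-1}e^{-(\hat y_t-y_t)^2/8}$. As $W_0=T$ and $W_T\ge e^{-L_{s,T}/8}$, we obtain $\sum_t(\hat y_t-y_t)^2\le L_{s,T}+8\log T$. Combine this with Step~1. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $M=1+1/\gamma$ and $\theta_0=0$. In round $t$, choose by a fixed rule a unit vector $v_t$ orthogonal to $\theta_{t-1}$, which is possible since $d\ge2$. With $Y_t$ a fresh uniform sign, set
\[
X_t=M^tv_t,\qquad\theta_t=\theta_{t-1}+Y_tM^{-t}v_t.
\]
Then $X_t$ is a function of $Y_1,\dots,Y_{t-1}$, and $\ip{\theta_t}{X_t}=Y_t$. Therefore
\[
|\ip{\theta_T}{X_t}-Y_t|=|\ip{\theta_T-\theta_t}{X_t}|\le\sum_{j\ge1}M^{-j}=\gamma .
\]
Using $\theta_T$ in \eqref{eq:ls} gives $R_T\ge T-\gamma^2T$. Multiplying all covariates by $M^{-T}$ puts them in the unit ball and leaves $R_T$ unchanged. Finally, $Y_t$ is independent of $\hat y_t$, so $\E(\hat y_t-Y_t)^2\ge1$, and \eqref{eq:reg} gives $\E\Reg(T)\ge\E R_T$. \qed

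\section{Proofs from Section~\ref{sec:smooth}}

\subsection{Proof of Lemma~\ref{lem:product}}

For $z_1,\dots,z_k\in\R^d$, denote the product of their successive leverage scores by
\[
w(z_1,\dots,z_k)=\prod_{j=1}^kz_j^\top\Bigl(\sum_{i\le j}z_iz_i^\top\Bigr)^\dagger z_j,
\]
with $w=1$ when $k=0$. We claim that for any fixed $t_1<\dots<t_k$,
\begin{equation}\label{eq:chain}
\E[h_{t_1}\cdots h_{t_k}]\le\E\,w(X_{t_1},\dots,X_{t_k})\le C^k\int w\,d\mu^{\otimes k}\le\frac{(dC)^k}{k!}.
\end{equation}

\paragraph{Step 1: Delete the other rounds.}
By \eqref{eq:var}, deleting the covariates outside $\{t_1,\dots,t_k\}$ cannot decrease any $h_{t_j}$. This is the first inequality.

\paragraph{Step 2: Change the measure.}
For measurable $f\ge0$, conditioning on all covariates before round $t_k$ and applying Assumption~\ref{as:smooth} gives
\[
\E f(X_{t_1},\dots,X_{t_k})\le C\,\E\int f(X_{t_1},\dots,X_{t_{k-1}},z)\,\mu(dz).
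\]
Repeating this for $t_{k-1},\dots,t_1$ proves the second inequality.

\paragraph{Step 3: Average over the order.}
We show by induction on $k$ that the sum of $w$ over the $k!$ orderings of $z_1,\dots,z_k$ is at most $d^k$. The case $k=0$ is trivial. Let $V=\sum_{i\le k}z_iz_i^\top$. Every ordering that ends with the index $i$ has last factor $z_i^\top V^\dagger z_i$, so the induction hypothesis bounds the sum by
\[
d^{k-1}\sum_{i=1}^kz_i^\top V^\dagger z_i=d^{k-1}\operatorname{tr}(V^\dagger V)\le d^k.
\]
All orderings have the same integral under $\mu^{\otimes k}$, and the third inequality follows.

Now expand the product $D_T$ and apply \eqref{eq:chain} to each term:
\[
\E D_T\le\sum_{k=0}^T\binom Tk\frac{(dC)^k}{k!}
\le\sum_{k\ge0}\frac{(dCT)^k}{(k!)^2}
\le\Bigl(\sum_{k\ge0}\frac{(dCT)^{k/2}}{k!}\Bigr)^2=e^{2\sqrt{dCT}}.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:vaw}}

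Since $h\le\log_2(1+h)$ on $[0,1]$, Lemma~\ref{lem:step} gives $\Reg(T)\le\sum_th_t\le\log_2D_T\le\frac32\log D_T$. By Lemma~\ref{lem:product} and Markov's inequality, $\log D_T\le2\sqrt{dCT}+\log(1/\delta)$ with probability at least $1-\delta$. \qed

\section{Proofs from Section~\ref{sec:hp}}

\subsection{Proof of Theorem~\ref{thm:sn}}

For $h\in[0,1]$ we have $2/(2-h)\le1+h$ and $1/(2-h)\le1$. Lemma~\ref{lem:mgf} and the inequality $Q_t+p_t^2\le R_{t-1}$ therefore give
\[
\E\bigl[e^{R_t/4}\mid\cF_{t-1}\bigr]\le\sqrt{1+h_t}\;e^{R_{t-1}/4}.
\]
Because $D_t$ is $\cF_{t-1}$-measurable, $Z_t=e^{R_t/4}/\sqrt{D_t}$ is a nonnegative supermartingale with $Z_0=1$. By Ville's inequality, $\max_{t\le T}Z_t\le2/\delta$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:product} and Markov's inequality, $\log D_T\le2\sqrt{dCT}+\log(2/\delta)$ with probability at least $1-\delta/2$. On the intersection of these events, $D_t\le D_T$ gives
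\[
R_t=2\log D_t+4\log Z_t\le4\sqrt{dCT}+6\log(2/\delta)
\]
for every $t\le T$. \qed

\end{document}
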